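\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{lmodern,amsmath,amssymb,amsthm,dsfont,enumerate}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{condition}{Condition}
\numberwithin{equation}{section}

\def\d{\,\mathrm{d}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\sd}{\mathsf{sd}}
\newcommand{\1}{\mathds{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
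\newcommand{\eps}{\varepsilon}

\title{The Power of Equal-Sample Wasserstein Permutation Tests on the Line Without Moment Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Knowing which differences a two-sample test can detect is as basic as knowing its level. We study the permutation test based on the Wasserstein distance $W_p$, $1\le p<\infty$, between two real samples of the same size $N$. The distributions may vary with $N$ and need have neither moments nor densities. We define an explicit signal and an explicit noise, both computed after winsorizing at quantile levels $\lambda/N$ and $1-\lambda/N$. The power tends to one if their ratio diverges for all small $\lambda$. It tends to the nominal level if the ratio vanishes, provided that the order of the noise does not depend on $\lambda$. Two exact criteria hold without this proviso. The test is consistent against every pair with a given nondegenerate pooled law if and only if that law has tails $o(t^{-p})$. For $p=1$, it detects bounded density perturbations at the rate $N^{-1/2}$ if and only if the variance is finite; for $p>1$ and locally regular quantile functions, an explicit series replaces the variance. In the Pareto model simulated by Zou, Guan, Yuan and Feng, we exhibit alternatives against which the power of their integrated quantile tests tends to one, while that of the $W_1$ and $W_2$ tests tends to the level.
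\end{abstract}

\section{Introduction}

Comparisons of earnings, returns or insurance losses call for two-sample tests that keep working when the tails are heavy. A permutation test controls its level whatever the tails are. The choice among permutation tests is therefore a question about power.

\citet{ZGYF26} proposed tests based on the $L^p$ distance $\Delta_{n,p}$ between quantile functions integrated $n-1$ times. The case $n=1$ is the Wasserstein distance $W_p$, and their reason for moving to $n\ge2$ is that $W_p$ can be infinite when $p$-th moments fail. However, the empirical distance is always finite, and finiteness of the population distance does not say what a test detects. Their power theory is developed for $n\ge2$, and their evidence that $n=1$ loses power under heavy tails is a simulation. This leaves open the question behind their proposal: for which pairs of distributions does the Wasserstein test have power?

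Much is known about the Wasserstein statistic itself. \citet{BGM99} found its one-sample limit laws for $p=1$, including centered limits under a finite variance. \citet{BGU05} treated $p=2$ under smoothness and tail conditions, and \citet{BL19} gave two-sided bounds for its expectation. See \citet{RGC17} and \citet{BGLR25} for reviews. On the side of power, \citet{KBW22} gave general sufficient conditions for permutation tests in terms of means and variances. \citet{MS26} obtained a sufficient separation for the $W_1$ permutation test, in any dimension, under moments of order greater than two. \citet{LKP26} studied minimax Wasserstein testing under privacy constraints. We know of no earlier result that locates the detection threshold of the test from both sides for general distributions.

The difficulty is that the null statistic may have no limit law, and may be much larger than its own fluctuations. A permutation test is affected only by the fluctuations. We split the quantile scale into dyadic blocks and attach a number $a_k$ to each block. The winsorized null statistic has mean at most of order $\sum_k a_k$, whereas its fluctuations are governed by $(\sum_k a_k^2)^{1/2}$. The upper bound on the fluctuations comes from maximal correlation. The lower bound holds conditionally on the pooled data. It combines a monotonicity property of the sorted matching with the antichain argument of \citet{Erdos45}.

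Our results concern real data, equal sample sizes and $1\le p<\infty$. First, Theorem~\ref{thm-main} gives one signal-to-noise ratio for arbitrary sequences of pairs of distributions. The power tends to one if the ratio diverges. Under Condition~\ref{cond}, which says that the order of the noise is insensitive to the winsorizing constant, the power tends to the level if the ratio vanishes. Second, Theorem~\ref{thm-radius} expresses the threshold in terms of $W_p$ itself in two settings. One of them is that of distributions with common tails, where Condition~\ref{cond} is not needed. Third, we obtain an exact tail condition for consistency. We also obtain an exact condition for detecting bounded density perturbations at the rate $N^{-1/2}$, assuming local regularity when $p>1$. Finally, we prove an asymptotic form of the power gap that \citet{ZGYF26} observed in their Pareto experiment.

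Section~\ref{sec-def} defines the signal and the noise. Section~\ref{sec-test} states the results on power. Section~\ref{sec-ex} treats examples, and Section~\ref{sec-con} concludes. The proofs follow as Supplementary Material.

\textit{Notation.} We write $F^{-1}$ for the left-continuous quantile function of $F$, so that $W_p^p(F,G)=\int_0^1|F^{-1}-G^{-1}|^p\d u$. The pooled distribution is $H=(F+G)/2$. Its quantile function $Q=H^{-1}$ lies between $F^{-1}$ and $G^{-1}$. The symbol $\|\cdot\|_q$ denotes the $\ell^q$ norm of a sequence or the $L^q$ norm of a function or random variable. The Lebesgue measure of a set $E$ is $|E|$, and $\sd$ is standard deviation. We write $b\asymp b'$ if $b/b'$ is bounded above and below by positive constants.

\section{Signal and noise}\label{sec-def}

Fix $\lambda>0$ and $N\ge4\lambda$. Put $x_-=Q(\lambda/N)$ and $x_+=Q(1-\lambda/N)$. Let $F^\lambda$ and $G^\lambda$ be the laws obtained by projecting each observation onto $[x_-,x_+]$. Their pooled quantile function is
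\[
Q_\lambda(u)=Q\bigl((u\vee\lambda/N)\wedge(1-\lambda/N)\bigr),
\]
and we use this formula for all real $u$.

\subsection{The noise}

Let $s(u)=\sqrt{u(1-u)/N}$, and divide $(0,1)$ into the blocks
\[
I_k=\{u:2^k\le u/(1-u)<2^{k+1}\},\qquad k\in\mathbb Z.
\]

\begin{definition}
The \emph{noise} is $\sigma_N(\lambda)=\|a(\lambda)\|_2$, where
\[
a_k(\lambda)=\int_{I_k}\bigl\{Q_\lambda(u+s(u))-Q_\lambda(u-s(u))\bigr\}^p\d u.
\]
\end{definition}

The noise is finite for every $H$ and is nonincreasing in $\lambda$. Quantile increments on the scale $s(u)$ also appear in the bounds of \citet{BL19} for the expected distance. What matters here is that the blocks are combined in $\ell^2$.

\subsection{The signal and its basic properties}

For $p>1$, let $\nu$ be the measure $p(p-1)(y-x)^{p-2}\d x\d y$ on pairs $x<y$. For $p=1$, let $\nu$ be the image of Lebesgue measure under $x\mapsto(x,x)$. In both cases the pairs lying in an interval of length $b$ have mass $b^p$. Hence
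\begin{equation}\label{eq-level}
\{G^{-1}(u)-F^{-1}(u)\}_+^p=\nu\{(x,y):G(y)<u\le F(x)\}.
\end{equation}
For a pair $x\le y$, set
\begin{gather*}
D=\tfrac12\{(F-G)(x)+(F-G)(y)\},\qquad \Gamma=H(y)-H(x),\\
\ell=\min\{H(x),1-H(y)\},\qquad \tau=\sqrt{2\ell(1-\ell)/N}.
\end{gather*}
Then $F(x)-G(y)=D-\Gamma$ and $G(x)-F(y)=-D-\Gamma$. Integrating \eqref{eq-level} gives a known representation \citep[Section~2]{BL19}:
\begin{equation}\label{eq-rep}
W_p^p(F,G)=\int\bigl[\{F(x)-G(y)\}_++\{G(x)-F(y)\}_+\bigr]\d\nu=\int(|D|-\Gamma)_+\d\nu .
\end{equation}

\begin{definition}
Let $\zeta$ be standard normal and $\psi(z)=\E(|z+\tau\zeta|-\Gamma)_+$. The \emph{signal} is
\[
S_N(\lambda)=\int_{x_-\le x\le y<x_+}\{\psi(D)-\psi(0)\}\d\nu .
\]
\end{definition}

Since $\psi$ is even and convex, the integrand is nonnegative. If $\tau$ were zero, the signal would equal $W_p^p(F^\lambda,G^\lambda)$. To compare the two, put
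\[
w_k(\lambda)=\int_{I_k}|(F^\lambda)^{-1}-(G^\lambda)^{-1}|^p\d u,\qquad\text{so that}\quad\|w(\lambda)\|_1=W_p^p(F^\lambda,G^\lambda).
\]

\begin{proposition}\label{prop-signal}
\begin{enumerate}[{\rm(i)}]
\item If $p=1$, then, with absolute constants,
\[
S_N(\lambda)\asymp\int_{x_-}^{x_+}\frac{(F-G)^2}{|F-G|+\sqrt{H(1-H)/N}}\d x.
\]
\item For every $\eta>0$ there are constants $C_\eta=C(p,\lambda,\eta)$ and $C=C(p,\lambda)$ such that
\[
\|w(\lambda)\|_2\le\eta\,\sigma_N(\lambda)+C_\eta S_N(\lambda),\qquad
\|w(\lambda)\|_1\le S_N(\lambda)+C\|a(\lambda)\|_1 .
\]
\end{enumerate}
\end{proposition}

Thus, for $p=1$, a difference between $F$ and $G$ counts linearly where it exceeds its standard error and quadratically elsewhere.

\section{Two-sample testing and asymptotic power}\label{sec-test}

\subsection{The permutation test and the main theorem}

Let $X_1,\ldots,X_N\sim F$ and $Y_1,\ldots,Y_N\sim G$ be independent. The statistic is
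\[
T=W_p^p(\widehat F,\widehat G)=\frac1N\sum_{i=1}^N|X_{(i)}-Y_{(i)}|^p .
\]
Let $Z=(z_1\le\cdots\le z_{2N})$ be the sorted pooled sample. Let $\eps$ be independent of the data and uniform on the vectors in $\{-1,1\}^{2N}$ with sum zero. Write $T(Z,\eps)$ for the statistic obtained when $z_j$ is assigned to the group $\eps_j$, and $c_\alpha(Z)$ for its conditional $(1-\alpha)$ quantile given $Z$. For a fixed $\alpha\in(0,1)$, the test rejects when $T>c_\alpha(Z)$. We denote its power by $\beta_N$.

We allow $F=F_N$ and $G=G_N$ to depend on $N$ in any way. Hypotheses on ratios are understood to include that the denominators are eventually positive.

\begin{condition}[Stability of the noise]\label{cond}
For all $0<\lambda<\Lambda<\infty$, we have $\sigma_N(\lambda)=O\{\sigma_N(\Lambda)\}$ as $N\to\infty$.
\end{condition}

This is not a moment condition. It holds, for example, for every Student distribution; see Section~\ref{sec-tails}.

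\begin{theorem}[Detection threshold]\label{thm-main}
Let $1\le p<\infty$, and let $(F_N,G_N)$ be any sequence of pairs of distributions on $\mathbb R$.
\begin{enumerate}[{\rm(i)}]
\item If $S_N(\lambda)/\sigma_N(\lambda)\to\infty$ for all sufficiently small $\lambda>0$, then $\beta_N\to1$.
\item If Condition~\ref{cond} holds and $S_N(\lambda)/\sigma_N(\lambda)\to0$ for all sufficiently small $\lambda>0$, then $\beta_N\to\alpha$.
\end{enumerate}
\end{theorem}

The theorem allows atoms, gaps, singular parts and unequal tails, and it does not require $T$ to have a limit law.

Condition~\ref{cond} cannot simply be removed from part~(ii). Take $p=1$. Let $F_N$ and $G_N$ put mass $b/N$ at the point $N^2$, and spread the rest uniformly on $[0,1]$ and $[1,2]$, respectively. For $\lambda<b$ the signal is bounded and the noise diverges. But the test rejects whenever the far point is not observed, so $\liminf\beta_N\ge e^{-2b}$, which exceeds $\alpha$ for small $b$.

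\subsection{The detection radius in the Wasserstein distance}

We say that the pairs have \emph{common tails} if $F_N^{-1}=G_N^{-1}$ outside $[u_0,1-u_0]$ for some fixed $u_0>0$. In that case $W_p(F_N^\lambda,G_N^\lambda)=W_p(F_N,G_N)$ for large $N$.

\begin{theorem}[Detection radius]\label{thm-radius}
Let $1\le p<\infty$. Suppose that either
\begin{enumerate}[{\rm(A)}]
\item the pairs $(F_N,G_N)$ have common tails, or
\item Condition~\ref{cond} holds and $\|a(\lambda)\|_1=O\{\sigma_N(\lambda)\}$ for every $\lambda>0$.
\end{enumerate}
If $W_p^p(F_N^\lambda,G_N^\lambda)/\sigma_N(\lambda)\to\infty$ for every $\lambda>0$, then $\beta_N\to1$. If this ratio tends to zero for every $\lambda>0$, then $\beta_N\to\alpha$.
\end{theorem}

In these two settings the detection radius is $\sigma_N^{1/p}$. Under (A) the tails carry no information about the difference, yet they can determine the radius.

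\subsection{Fixed and local alternatives}

Neither of the next two results assumes Condition~\ref{cond}.

\begin{corollary}[Exact condition for consistency]\label{cor-cons}
Let $1\le p<\infty$ and let $H$ be nondegenerate. Then $\beta_N\to1$ for every fixed pair $F\ne G$ with $(F+G)/2=H$ if and only if
\begin{equation}\label{eq-tail}
t^p\{H(-t)+1-H(t)\}\longrightarrow0\qquad\text{as }t\to\infty.
\end{equation}
If \eqref{eq-tail} fails, then for every $\eta>0$ there is such a pair with common tails and $\liminf\beta_N\le\alpha+\eta$.
\end{corollary}

For local alternatives we use the quantities
\[
K_1(H)=\Var(H),\qquad
K_p(H)=\sum_{k\in\mathbb Z}\Bigl(\int_{I_k}\{u(1-u)\}^{p/2}Q'(u)^p\d u\Bigr)^2\quad(p>1),
\]
where the variance is infinite if the second moment is.

\begin{corollary}[Exact condition for the parametric rate]\label{cor-local}
Let $1\le p<\infty$. If $p>1$, assume that $Q$ is locally absolutely continuous with $Q'\in L^p_{\rm loc}(0,1)$. Let $h$ be bounded, with $\int h\d H=0$ and $\int h^2\d H>0$. For $0<\theta_N\to0$, put
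\[
\mathrm dF_N=(1+\theta_Nh)\d H,\qquad \mathrm dG_N=(1-\theta_Nh)\d H .
\]
\begin{enumerate}[{\rm(i)}]
\item If $K_p(H)<\infty$ and $\sqrt N\theta_N\to\infty$, then $\beta_N\to1$.
\item If $K_p(H)=\infty$ and $\theta_N=O(N^{-1/2})$, then $\beta_N\to\alpha$.
\end{enumerate}
\end{corollary}

When $K_p(H)=\infty$, the test therefore has no Pitman power in any bounded direction. For $p=2$, the series is a dyadic form of the Hilbert--Schmidt integral in the centered limit theory of \citet{BGU05}. Its finiteness is weaker than the integral condition of \citet{ZGYF26}, which is the same series without the squares. The normal law satisfies the former and not the latter.

\section{Examples under weak moment conditions}\label{sec-ex}

\subsection{Standard tails}\label{sec-tails}

Suppose that $Q$ is locally absolutely continuous and $Q'(u)\asymp v^{-1-\gamma}\{\log(1/v)\}^b$, where $v=\min(u,1-u)$. Then
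\[
a_k(\lambda)\asymp N^{-p/2}\,2^{|k|(p\gamma+p/2-1)}(1+|k|)^{bp}\qquad\text{for }2^{|k|}\le cN.
\]
The same expression is an upper bound for $2^{|k|}\le CN$, and $a_k(\lambda)=0$ beyond that range. Here $c$ and $C$ depend on $\lambda$. So Condition~\ref{cond} holds, and
\[
\sigma_N^{1/p}\asymp
\begin{cases}
N^{-1/2},&\gamma<1/p-1/2,\\
N^{-1/2}\bigl(\sum_{1\le k\le\log N}k^{2bp}\bigr)^{1/(2p)},&\gamma=1/p-1/2,\\
N^{\gamma-1/p}(\log N)^b,&\gamma>1/p-1/2.
\end{cases}
\]
Table~\ref{tab} lists some cases. In the first and third regimes, assumption (B) of Theorem~\ref{thm-radius} holds. The radius then applies to the winsorized distance of all alternatives with the given pooled law.

\begin{table}[htbp]
\centering
\caption{Order of the detection radius in $W_p$ for alternatives with common tails.}\label{tab}
\begin{tabular}{lccc}
\hline
Pooled law&$p=1$&$p=2$&$p>2$\\
\hline
Uniform&$N^{-1/2}$&$N^{-1/2}$&$N^{-1/2}$\\
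Normal&$N^{-1/2}$&$N^{-1/2}$&$N^{-1/p}(\log N)^{-1/2}$\\
Laplace, logistic&$N^{-1/2}$&$N^{-1/2}(\log N)^{1/4}$&$N^{-1/p}$\\
Student $t_r$, $r>2$&$N^{-1/2}$&$N^{1/r-1/2}$&$N^{1/r-1/p}$\\
Student $t_2$&$N^{-1/2}(\log N)^{1/2}$&$1$&$N^{1/2-1/p}$\\
Student $t_r$, $r<2$&$N^{1/r-1}$&$N^{1/r-1/2}$&$N^{1/r-1/p}$\\
\hline
\end{tabular}
\end{table}

In the middle regime the distance alone need not determine the power. Take $p=1$, $H=t_2$, and
\[
F_N,G_N=H\pm\theta_N\min\{s(H),H,1-H\},\qquad 0<\theta_N\le1/2 .
\]
Proposition~\ref{prop-signal} gives $S_N\asymp\theta_N^2N^{-1/2}\log N$. By Theorem~\ref{thm-main}, the threshold is $\theta_N\asymp(\log N)^{-1/4}$. At this threshold $W_1\asymp N^{-1/2}(\log N)^{3/4}$, which is larger than the entry in the table.

\subsection{Comparison with repeatedly integrated quantile tests}

For $n\ge2$, \citet{ZGYF26} define $\Delta_{n,p}(F,G)=\|A^n(F^{-1}-G^{-1})\|_p$, where
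\[
(A^n\varphi)(u)=\frac1{(n-2)!}\int_0^u\varphi(v)(u-v)^{n-2}\d v .
\]
For these tests we need only the following simple sufficient condition, which we do not claim to be sharp.

\begin{proposition}\label{prop-int}
Let $n\ge2$ and $1\le p<\infty$. Suppose that $F_N$ and $G_N$ have finite means and
\[
\sup_N\int H_N^{1/2}(1-H_N)^{n-3/2+1/p}\d x<\infty .
\]
If $\sqrt N\Delta_{n,p}(F_N,G_N)\to\infty$, then the power of the $\Delta_{n,p}$ permutation test tends to one.
\end{proposition}

\begin{corollary}[The Pareto model]\label{cor-pareto}
Let $F^{-1}(u)=(1-u)^{-2/3}$ and $G_N^{-1}=(1+\theta_N)F^{-1}$, with $0<\theta_N\to0$.
\begin{enumerate}[{\rm(i)}]
\item For $n\in\{2,3\}$ and $p\in\{1,2\}$, the power of the $\Delta_{n,p}$ test tends to one if $N^{1/2}\theta_N\to\infty$.
\item The power of the $W_1$ test tends to one if $N^{1/3}\theta_N\to\infty$, and to $\alpha$ if $N^{1/3}\theta_N\to0$.
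\item The power of the $W_2$ test tends to $\alpha$, however slowly $\theta_N$ tends to zero.
\end{enumerate}
\end{corollary}

This agrees with the simulation of \citet{ZGYF26}. For $N=500$, $\alpha=0.05$ and $\theta_N=1.2/\sqrt{250}$, they report powers between $0.324$ and $0.904$ for the four integrated tests, $0.103$ for $W_1$, and $0.045$ for $W_2$.

\section{Conclusion}\label{sec-con}

For equal sample sizes on the line, one explicit ratio determines the detection threshold of the Wasserstein permutation test, with Condition~\ref{cond} needed only for the negative half. The same method gives exact conditions for consistency and, under local regularity when $p>1$, for the parametric rate. We have not determined the limiting power when the ratio stays bounded away from zero and infinity. Unequal sample sizes, $p=\infty$, higher dimensions and a matching negative result for $n\ge2$ are also outside our results.

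\section*{Supplementary Material}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{S\arabic{section}}

\section{Deterministic estimates}\label{S1}

In Sections~\ref{S1} and \ref{S2}, we fix $\lambda$, replace $(F,G)$ by $(F^\lambda,G^\lambda)$, and write $Q,a,w,S,\sigma$ without further indices. The constants $C,c>0$ depend only on $p$, $\lambda$ and any displayed subscripts. Put $d=|F^{-1}-G^{-1}|$.

Only pairs with $x_-\le x\le y<x_+$ contribute to the integrals below, and these have $\ell\ge\lambda/N$. Call a pair \emph{left} if $H(x)\le1-H(y)$, and then put $u^*=H(x)$. Otherwise call it \emph{right}, and put $u^*=H(y)$. Right pairs are treated like left pairs by reflecting the line. Define
\[
\cB_k=\{(x,y):u^*\in I_k\},\qquad \mathrm d\mu_k=\tau\1_{\cB_k}\d\nu,\qquad
\kappa_k=N2^{-|k|},\qquad\tau_k=2\sqrt{\kappa_k}/N .
\]
On $\cB_k$ we have $\kappa_k/3\le N\ell\le2\kappa_k$ and $c\tau_k\le\tau\le\tau_k$. We consider $\cB_k$ only for $\kappa_k\ge\lambda/2$, since it is otherwise empty. Over these $k$, any fixed negative power of $\kappa_k$ has a bounded sum. For these $k$, set
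\[
\bar a_k=\sum_{|j-k|\le5}a_j+\frac{\|a\|_\infty}{\kappa_k},\qquad
\bar w_k=\sum_{|j-k|\le5}w_j+\frac{\|w\|_\infty}{\kappa_k},\qquad m_k=\bar a_k+\bar w_k .
\]
Then $\|\bar a\|_q\le C\|a\|_q$ and $\|\bar w\|_q\le C\|w\|_q$ for $q=1,2$.

\begin{lemma}\label{lem-end}
For $K\ge1$, let $x_K=\max\{F^{-1}(K/N),G^{-1}(K/N)\}$ if $K\le N/4$, and $x_K=x_+$ otherwise. Then
\begin{equation}\label{eq-end}
(x_K-x_-)^p\le CN\bigl(K^p\|a\|_\infty+\|w\|_\infty/K\bigr).
\end{equation}
Consequently, for $t\ge1$ and $K\ge Ct\kappa_k$,
\begin{equation}\label{eq-crude}
\mu_k\{\Gamma\le|D|+t\tau\}\le C\sqrt{\kappa_k}\,\bigl(K^p\|a\|_\infty+\|w\|_\infty/K\bigr).
\end{equation}
\end{lemma}

\begin{proof}
On $[\lambda/N,1-\lambda/N]$ we have $s\ge c/N$. A subinterval of length $c'/N$, with $c'$ small, meets at most two blocks. It is also contained in $[u-s(u),u+s(u)]$ for each of its points $u$. So $Q$ increases across it by at most $C(N\|a\|_\infty)^{1/p}$. Adding these increments gives $Q(4K/N)-x_-\le CK(N\|a\|_\infty)^{1/p}$, which proves \eqref{eq-end} when $K>N/4$. If $K\le N/4$, choose $u\in[K/N,2K/N]$ with $d(u)^p\le CN\|w\|_\infty/K$, and use $x_K\le Q(u)+d(u)$.

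A left pair in $\cB_k$ with $\Gamma\le|D|+t\tau$ satisfies $\min\{F(y),G(y)\}\le2\ell+t\tau<K/N$. It therefore lies in $[x_-,x_K]$, and \eqref{eq-crude} follows.
\end{proof}

\begin{lemma}\label{lem-geom}
Let $\delta=1/\{p(p+1)\}$, $t\ge1$ and $1\le R\le1+\sqrt{\kappa_k}$. Then
\begin{gather}
\mu_k\{\Gamma\le|D|+t\tau\}\le Ct^Cm_k,\qquad \mu_k\{\Gamma\le t\tau\}\le Ct^C\bar a_k,\label{eq-g1}\\
\mu_k\{\Gamma\le|D|+t\tau,\ |D|\ge R\tau\}\le Ct^CR^{-\delta}m_k.\label{eq-g2}
\end{gather}
\end{lemma}

\begin{proof}
By symmetry, it is enough to consider left pairs in $\cB_k$ with $D\ge0$. Let
\[
V=[2^{-|k|-1},\min(2^{2-|k|},2/3)].
\]
The $2^{-|k|}/8$-neighborhood $V^+$ of $V$ is covered by the blocks $I_j$ with $|j-k|\le5$.

\emph{Step 1: a common level.} Suppose that $G(y)\le F(x)+h$ for some $h\ge0$. Since $F(x)\le2\ell$, we have $G(y)\le2\ell+h$. Monotonicity of $F$ and $G$ gives $G(y)\le H(y)+h/2\le1-\ell+h$ and $\ell\le F(x)+h/2$. Let $v_0$ be the point of $[\ell,\min(2\ell,1-\ell)]$ nearest to $G(y)$. These inequalities show that
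\begin{equation}\label{eq-v0}
v_0\in V,\qquad F(x)\ge v_0-h,\qquad G(y)\le v_0+h .
\end{equation}

\emph{Step 2: proof of \eqref{eq-g1}.} If $t>c\sqrt{\kappa_k}$, the first bound follows from \eqref{eq-crude}. Otherwise put $h=t\tau_k$, with $c$ so small that all levels used below lie in $V^+$. Integrals in $v$ are over the $h$-neighborhood of $V$. By \eqref{eq-v0}, for every $v$ with $|v-v_0|\le h$, both $x$ and $y$ lie in
\[
P(v)=[F^{-1}(v-2h),G^{-1}(v+3h)].
\]
We have $|P(v)|\le d(v-2h)+d(v+3h)+Q(v+3h)-Q(v-2h)$. Split $[v-2h,v+3h]$ into at most $Ct$ equal pieces shorter than $\min_{V^+}s$. H\"older's inequality then gives
\begin{equation}\label{eq-P}
\int|P(v)|^p\d v\le C(\bar w_k+t^p\bar a_k).
\end{equation}
By Fubini's theorem, the left side is at least $2h$ times the $\nu$-mass of the pairs in question. This proves the first bound. The second is the first one applied to $(H,H)$.

\emph{Step 3: proof of \eqref{eq-g2}.} Put $t'=tR^\delta$, $h=t'\tau_k$ and $j_0=\lfloor c_0R/t'\rfloor$, with $c_0$ small. If $j_0=0$, then $R^\delta\le R^{1-\delta}\le t/c_0$, and \eqref{eq-g1} suffices. Otherwise $h\le j_0h\le Cc_02^{-|k|}$, so all levels below lie in $V^+$. Moreover, $R\tau>10j_0h$.

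First consider pairs with $F(x)-G(y)>h$. By Step~1 with $0$ in place of $h$, the interval $[G(y),F(x)]$ meets $V$, and so it has length at least $h$ inside $V^+$. By \eqref{eq-level}, these pairs have $\nu$-mass at most $\bar w_k/h$. Their $\mu_k$-mass is at most $R^{-\delta}\bar w_k$.

The remaining pairs have $|F(x)-G(y)|\le h$. By \eqref{eq-v0}, both $F(x)$ and $G(y)$ are within $3h$ of $v$ whenever $|v-v_0|\le h$. Since $D\ge R\tau$, either $x\in E(v)$ or $y\in E'(v)$, where
\[
E(v)=\{z:F(z)-G(z)>10j_0h,\ |F(z)-v|\le3h\}
\]
and $E'(v)$ is defined with $|G(z)-v|\le3h$ instead. For $1\le j\le j_0$, the sets $E(u+7jh)$ are disjoint subsets of $\{z:G(z)<u\le F(z)\}$. Hence $\sum_j|E(u+7jh)|^p\le d(u)^p$, and integration in $u$ gives $\int|E(v)|^p\d v\le\bar w_k/j_0$. The sets $E'(u-7jh)$ give the same bound for $E'$.

The pairs in $P(v)$ with $x\in E(v)$ have $\nu$-mass at most $p|E(v)||P(v)|^{p-1}$, and similarly for $E'$. Apply Fubini's theorem, H\"older's inequality, and \eqref{eq-P} with $t'$ in place of $t$. The remaining pairs have $\mu_k$-mass at most
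\[
\frac C{t'}\Bigl(\frac{\bar w_k}{j_0}\Bigr)^{1/p}\{(t')^pm_k\}^{1-1/p}\le C(t')^pR^{-1/p}m_k=Ct^pR^{-\delta}m_k .\qedhere
\]
\end{proof}

Fix a sufficiently large constant $r$, and put
\[
\rho=\{1+(\Gamma-|D|)_+/\tau\}^{-r},\qquad\chi=1+(|D|+\Gamma)/\tau .
\]
We have
\begin{equation}\label{eq-dyadic}
\rho\le C\sum_{t=1,2,4,\ldots}t^{-r}\1\{\Gamma\le|D|+t\tau\}.
\end{equation}
So Lemma~\ref{lem-geom} yields, for $1\le R\le1+\sqrt{\kappa_k}$,
\begin{equation}\label{eq-weights}
\int_{|D|\ge R\tau}\rho\d\mu_k\le CR^{-\delta}m_k,\qquad
\int_{|D|<R\tau}\rho\chi\d\mu_k\le CR^C\bar a_k .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop-signal}]
Write $g=\psi(D)-\psi(0)$. Differentiating $\psi$ gives
\begin{equation}\label{eq-g}
g=\int_0^{|D|}\Prob(|\tau\zeta-\Gamma|\le z)\d z .
\end{equation}
For $p=1$ we have $\Gamma=0$ and $D=F-G$. Then $g\asymp D^2/(|D|+\tau)$, which proves (i).

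For (ii), let $\Omega$ be whichever of $(G(y),F(x)]$ and $(F(y),G(x)]$ is nonempty, if there is one. Then $|\Omega|=(|D|-\Gamma)_+$, and $w_j=\int|\Omega\cap I_j|\d\nu$ by \eqref{eq-level}. If $|\Omega|\ge\eta\tau$, then \eqref{eq-g} gives
\[
g\ge\tfrac12|\Omega|\,\Prob(|\zeta|\le\eta/2).
\]
These pairs contribute at most $C_\eta S$ to $\|w\|_1$, and hence to $\|w\|_2$.

Now let a pair in $\cB_k$ have $0<|\Omega|<\eta\tau$, with $\eta$ small. By \eqref{eq-v0} with $h=0$, the interval $\Omega$ meets only blocks with $|j-k|\le5$. By \eqref{eq-g1}, these pairs contribute at most $C\eta\|m\|_2\le C\eta(\sigma+\|w\|_2)$ to $\|w\|_2$. Since $\|w\|_2$ is finite, we can absorb the last term and rename $\eta$. This proves the first inequality.

Finally, \eqref{eq-rep} and Jensen's inequality give $\|w\|_1\le\int\psi(D)\d\nu=S+\int\psi(0)\d\nu$. The last integral is at most $C\|a\|_1$, by \eqref{eq-weights} for the pair $(H,H)$.
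\end{proof}

In particular, $\|m\|_2\le C(S+\sigma)$.

\section{Comparison with a null sample}\label{S2}

Let $U_i,V_i$, $1\le i\le N$, be independent uniform variables, with empirical distribution functions $\mathbb U$ and $\mathbb V$. Realize the data and a null sample as
\[
X_i=F^{-1}(U_i),\quad Y_i=G^{-1}(V_i),\qquad X_i^0=Q(U_i),\quad Y_i^0=Q(V_i).
\]
Let $T^0$ and $Z^0$ be the statistic and the sorted pooled values of the null sample. Given $Z^0$, the variables $T^0$ and $T(Z^0,\eps)$ have the same law. The coupling error is
\[
\cE=|T-T^0|+|T(Z,\eps)-T(Z^0,\eps)| .
\]
Put $M_j=\eps_1+\cdots+\eps_j$ and $J(x)=\#\{j:z_j\le x\}$. The two relabeled empirical distribution functions are $(J\pm M_J)/(2N)$. Thus \eqref{eq-rep} gives
\begin{equation}\label{eq-walk}
T(Z,\eps)=\frac1{2N}\int\bigl\{|M_{J(x)}+M_{J(y)}|-J(y)+J(x)\bigr\}_+\d\nu .
\end{equation}
Each of our statistics, and also $S$, is an integral against $\nu$. A subscript $k$ denotes the part of the integral over $\cB_k$. Let $\xi=\mathbb U(u^*)-\mathbb V(u^*)$, which has mean zero and variance $\tau^2$. Define
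\[
\widetilde T_k=\int_{\cB_k}(|D+\xi|-\Gamma)_+\d\nu,\qquad
\widetilde T_k^0=\int_{\cB_k}(|\xi|-\Gamma)_+\d\nu .
\]

\begin{lemma}\label{lem-approx}
There is a constant $\delta_1>0$ such that
\begin{gather*}
\E|T_k-\widetilde T_k|+|\E\widetilde T_k-\E\widetilde T_k^0-S_k|\le C\kappa_k^{-\delta_1}m_k,\\
\E|T_k^0-\widetilde T_k^0|+\E|T_k(Z,\eps)-T_k(Z^0,\eps)|\le C\kappa_k^{-\delta_1}\bar a_k .
\end{gather*}
\end{lemma}

\begin{proof}
Fix a pair in $\cB_k$. Let $A=\pm D-\Gamma$ and $A_-=\max(-A,0)$, so that $A_-\ge(\Gamma-|D|)_+$. Suppose that random variables $e,e'$ satisfy, for every $q\ge2$,
\begin{equation}\label{eq-ee}
\|e\|_q+\|e'\|_q\le C_q\tau(1+A_-/\tau)^{1/2},\qquad\|e-e'\|_2\le C\tau\kappa_k^{-1/6}\chi .
\end{equation}
We have $|(A+e)_+-(A+e')_+|\le|e-e'|\1\{|e|\vee|e'|\ge A_-\}$. By Markov's inequality, the event in the indicator has probability at most $C_q(1+A_-/\tau)^{-q/2}$. Taking $q$ large and using the Cauchy--Schwarz inequality, we get
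\[
\E|(A+e)_+-(A+e')_+|\le C\tau\rho\min(1,\kappa_k^{-1/6}\chi).
\]
By \eqref{eq-weights}, the $\nu$-integral of this bound over $\cB_k$ is at most $C(R^{-\delta}+\kappa_k^{-1/6}R^C)m_k$. With $R=1\vee\kappa_k^{c}$ and $c$ small, this is at most $C\kappa_k^{-\delta_1}m_k$. When $D$ is replaced by $0$, we may replace $m_k$ by $\bar a_k$.

It remains to check \eqref{eq-ee} in three cases. We use $N\tau\asymp\sqrt{\kappa_k}\ge c$. We also use Rosenthal's inequality: a centered sum of independent Bernoulli variables, with variance $v$, has $L^q$ norm at most $C_q(\sqrt v+1)$.

\emph{The observed statistic.} For $A=F(x)-G(y)$, take
\[
e=\{\mathbb U(F(x))-F(x)\}-\{\mathbb V(G(y))-G(y)\},\qquad e'=\xi .
\]
For a left pair, $F(x)\le2\ell$ and $G(y)\le2\ell+A_-$. This gives the first bound in \eqref{eq-ee}. The values of $(F-G)/2$ at $x$ and $y$ differ by at most $\Gamma$. So $F(x)$ and $G(y)$ are within $|D|+2\Gamma$ of $u^*$, and
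\[
\|e-e'\|_2\le C\{(|D|+\Gamma)/N\}^{1/2}\le C\tau\kappa_k^{-1/4}\chi .
\]
The term $A=G(x)-F(y)$ is treated in the same way with $e'=-\xi$. This bounds $T_k-\widetilde T_k$, and also $T_k^0-\widetilde T_k^0$.

\emph{The signal.} The mean central limit theorem \citep{Esseen58} bounds the $W_1$ distance between a standardized sum of independent variables and the normal law by a constant times the sum of the standardized third absolute moments. It provides a coupling with $\|\xi-\tau\zeta\|_1\le C/N\le C\tau\kappa_k^{-1/2}$. Interpolating with the $L^4$ norm gives $\|\xi-\tau\zeta\|_2\le C\tau\kappa_k^{-1/6}$. Take $e=\pm\xi$ and $e'=\pm\tau\zeta$, first with $D$ and then with $0$ in place of $D$.

\emph{The relabeled statistic.} Use \eqref{eq-walk}, with $0$ in place of $D$, so that $A=-\Gamma$. Put $j^*=\lfloor2Nu^*\rfloor$ and
\[
e=\pm\frac{M_{J(x)}+M_{J(y)}}{2N}-\Bigl\{\frac{J(y)-J(x)}{2N}-\Gamma\Bigr\},\qquad e'=\pm\frac{M_{j^*}}N .
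\]
For both $Z$ and $Z^0$, the counts $J(x)$, $J(y)$ and $J(y)-J(x)$ are sums of independent Bernoulli variables, with means $2NH(x)$, $2NH(y)$ and $2N\Gamma$. They are independent of $\eps$. The comparison of sampling with and without replacement \citep[Theorem~4]{Hoeffding63} gives $\|M_j-M_i\|_q\le C_q|j-i|^{1/2}$. Also $M_0=M_{2N}=0$, and $\min(H,1-H)\le\ell+\Gamma$ at both $x$ and $y$. It follows that $\|e\|_q+\|e'\|_q\le C_q\{(\ell+\Gamma)/N\}^{1/2}$ and
\[
\|e-e'\|_2^2\le CN^{-2}\{\E|J(x)-j^*|+\E|J(y)-j^*|+N\Gamma\}\le C(\tau+\Gamma)/N .
\]
So \eqref{eq-ee} holds. The variable $e'$ is the same for $Z$ and $Z^0$, and the triangle inequality finishes the proof.
\end{proof}

\begin{lemma}\label{lem-var}
For bounded, jointly measurable functions $f_{x,y}$,
\[
\Var\int f_{x,y}(\xi)\d\nu\le C\sum_k\Bigl(\int_{\cB_k}\sd\{f_{x,y}(\xi)\}\d\nu\Bigr)^2 .
\]
\end{lemma}

\begin{proof}
For $u\le v$, the maximal correlation of $\1\{U_i\le u\}$ and $\1\{U_i\le v\}$ is their ordinary correlation, $[u(1-v)/\{v(1-u)\}]^{1/2}$. For independent pairs of variables, the maximal correlation between the vector of first members and the vector of second members is the largest of the individual maximal correlations \citep{Wits75}. So a function of $\xi$ at a pair in $\cB_j$ and a function of $\xi$ at a pair in $\cB_k$ have correlation at most $2^{(1-|j-k|)/2}$. This kernel has bounded row sums, so it is bounded on $\ell^2$.
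\end{proof}

\begin{proposition}\label{prop-central}
\begin{enumerate}[{\rm(i)}]
\item We have $\E T_k^0\le C\bar a_k$ and $\E|T^0-\E T^0|+\E|T(Z,\eps)-\E T^0|\le C\sigma$.
\item Suppose that $S/\sigma\to0$ or $S/\sigma\to\infty$. Fix $\kappa_*\ge1$ and let $\cK=\{k:\kappa_k\ge\kappa_*\}$. For a constant $\delta_2>0$,
\[
\E\Bigl|\sum_{k\in\cK}(T_k-T_k^0-S_k)\Bigr|+\sum_{k\in\cK}\E|T_k(Z,\eps)-T_k(Z^0,\eps)|
\le\{C\kappa_*^{-\delta_2}+o(1)\}(S+\sigma).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Since $\|\xi\|_q\le C_q\tau$ for every $q$,
\begin{equation}\label{eq-sd}
\bigl\|(|D+\xi|-\Gamma)_+-(|D|-\Gamma)_+\bigr\|_2\le\bigl\|\xi\1\{|\xi|\ge\Gamma-|D|\}\bigr\|_2\le C\tau\rho .
\end{equation}
Apply this and \eqref{eq-weights} to $(H,H)$. We get $\E\widetilde T_k^0\le C\bar a_k$ and, by Lemma~\ref{lem-var}, $\sd(\sum_k\widetilde T_k^0)\le C\sigma$. Part (i) now follows from Lemma~\ref{lem-approx}.

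For (ii), the errors in Lemma~\ref{lem-approx} sum over $\cK$ to at most $C\kappa_*^{-\delta_1}(S+\sigma)$. It remains to bound the standard deviation of $\sum_{\cK}(\widetilde T_k-\widetilde T_k^0)$. Its integrand $f$ satisfies $\sd(f)\le\min(|D|,C\tau\rho)$ by \eqref{eq-sd}.

Put $R=\sqrt{\kappa_*}$ and let $K\ge1$. On $\{\chi\le K\}$, formula \eqref{eq-g} gives $g\ge c_KD^2/\tau$. By the Cauchy--Schwarz inequality and \eqref{eq-g1}, the integral of $|D|$ over this part of $\cB_k$ is at most $C_K(S_k\bar a_k)^{1/2}$. On the rest of $\cB_k$ we use \eqref{eq-weights}. Thus
\[
\int_{\cB_k}\sd(f)\d\nu\le CR^{-\delta}m_k+CR^CK^{-1}\bar a_k+C_K(S_k\bar a_k)^{1/2}.
\]
By Lemma~\ref{lem-var}, the standard deviation is at most
\[
C(R^{-\delta}+R^C/K)(S+\sigma)+C_K(S\sigma)^{1/2}.
\]
In both regimes $(S\sigma)^{1/2}=o(S+\sigma)$. Choose $K=R^{C+1}$.
\end{proof}

\section{Anti-concentration of the permutation distribution}\label{S3}

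In this section $H$ is arbitrary and need not be winsorized. We keep the coupling of Section~\ref{S2}. For a random variable $\Phi$, let $\cC(\Phi,b)=\sup_t\Prob(t\le\Phi\le t+b)$. We use the Kolmogorov--Rogozin inequality \citep{Rogozin61}: for independent $\Phi_k$ and $0<b_k\le b$,
\begin{equation}\label{eq-KR}
\cC\Bigl(\sum_k\Phi_k,b\Bigr)\le Cb\Bigl[\sum_kb_k^2\{1-\cC(\Phi_k,b_k)\}\Bigr]^{-1/2},
\end{equation}
with an absolute constant $C$. Let $\cC_0(b)$ be the concentration function of $T(Z^0,\eps)$ conditionally on $Z^0$.

\begin{proposition}\label{prop-anti}
For every $\eta>0$ there are $\Lambda,c>0$, depending only on $p$ and $\eta$, such that $\E\,\cC_0\{c\,\sigma_N(\Lambda)\}\le\eta$ whenever $N\ge4\Lambda$ and $\sigma_N(\Lambda)>0$.
\end{proposition}

\begin{proof}
It suffices to obtain an absolute multiple of $\eta$, for $\eta<1/4$. We first choose a small $\vartheta$, with $1/\vartheta$ an integer, and then a large $\Lambda$. Write $a=a(\Lambda)$ and $\sigma=\sigma_N(\Lambda)$. After reflecting if necessary, there is a set $\cK$ of negative indices, all congruent modulo $10$, with $a_k>0$ on $\cK$ and $\sum_\cK a_k^2\ge\sigma^2/20$. Positivity of $a_k$ implies $\kappa_k\ge\Lambda/4$.

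\emph{Step 1: windows.} For $k\in\cK$, divide $I_k$ into $1/\vartheta$ equal intervals. Each has length at most $\vartheta2^k$, and one of them contributes at least $\vartheta a_k$ to $a_k$. Let $u_k$ be its midpoint, and put $L=L_k=\lceil8\vartheta\kappa_k\rceil$. The \emph{core} consists of $L$ consecutive indices centered, up to rounding, at $2Nu_k$. The \emph{window} consists of the core and two \emph{flanks}, namely the $L$ indices on each side of it. The window lies in $[\kappa_k,5\kappa_k]\cap[1,3N/2]$, so different windows are disjoint.

Put $h=\sqrt L/(4N)$. Let $\cP_k$ be the set of pairs with $\Gamma\le h$ for which $H(x)$ and $H(y)$ are within $\vartheta2^k$ of $u_k$. We have
\[
\{Q(v+h)-Q(v)\}^p=\nu\{v\le H(x)\le H(y)<v+h\}.
\]
On $I_k$ we have $s\le C\vartheta^{-1/2}h$, and both $s$ and $h$ are much smaller than $\vartheta2^k$ when $\Lambda$ is large. Fubini's theorem and splitting into steps of length $h$ give
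\begin{equation}\label{eq-Pk}
h\,\nu(\cP_k)\ge\int_{u_k-\vartheta2^k}^{u_k+\vartheta2^k-h}\{Q(v+h)-Q(v)\}^p\d v\ge c_\vartheta a_k .
\end{equation}

Let $J$ be the counting function of $Z^0$. Let $\cP_k'$ consist of the pairs in $\cP_k$ for which $J(x)$ and $J(y)$ are in the core and $J(y)-J(x)\le\sqrt L$. By Chebyshev's inequality, a given pair of $\cP_k$ is outside $\cP_k'$ with probability at most $C_\vartheta\kappa_k^{-1/2}$. By Markov's inequality, $\nu(\cP_k')\ge\nu(\cP_k)/2$ with probability at least $1-C_\vartheta\kappa_k^{-1/2}$.

\emph{Step 2: conditioning.} In each window, link the $l$-th index of the left flank to the $l$-th index of the right flank. Let $\mathcal F$ be generated by $Z^0$, the signs outside the flanks, and the sum of the two signs on each link. Given $\mathcal F$, the links with opposite signs have independent, equally likely orientations $(+,-)$ and $(-,+)$. The walk $M$ is $\mathcal F$-measurable outside the windows. Inside a window it depends only on the orientations in that window.

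Let $M_*$ be the value of the walk just before window $k$. Let $\mathcal G_k$ be the event that $\operatorname{sgn}(M_*)M_j\ge\sqrt L$ throughout the window. The hypergeometric variable $M_*$ has point probabilities at most $C\kappa_k^{-1/2}$. By exchangeability and Doob's inequality for the martingale $M_j/(2N-j)$, we have $\E\max_j(M_j-M_*)^2\le CL$, the maximum being over the window. Comparing both quantities with $\vartheta^{-1/4}\sqrt L$ gives $\Prob(\mathcal G_k^c)\le C\vartheta^{1/4}$.

Call window $k$ \emph{usable} if
\begin{enumerate}[(a)]
\item $\nu(\cP_k')\ge\nu(\cP_k)/2$;
\item at least $L/4$ of its links have opposite signs;
\item $|M_*|\le\kappa_k/10$;
\item $\Prob(\mathcal G_k^c\mid\mathcal F)\le\eta$.
\end{enumerate}
These properties are $\mathcal F$-measurable. By Markov's inequality, (d) fails with probability at most $C\vartheta^{1/4}/\eta$. The probabilities that (a), (b) or (c) fail tend to zero as $\Lambda\to\infty$, by Step~1 and Chebyshev's inequality. For (b), note that each link has opposite signs with probability at least $1/2$, and that the covariances of these events are $O(1/N)$. So we can choose $\vartheta$ and $\Lambda$ such that each window is usable with probability at least $1-\eta$. By Markov's inequality, with probability at least $1-2\eta$,
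\begin{equation}\label{eq-usable}
\sum_{k\ \rm usable}a_k^2\ge\sigma^2/40 .
\end{equation}

\emph{Step 3: independent summands.} Condition also on the orientations in the unusable windows. Suppose that $j$ and $j'$ lie in usable windows $k<k'$. Then $j\le\kappa_{k'}/200$ and $j'\ge\kappa_{k'}$. By (c),
\[
|M_j+M_{j'}|\le j+\kappa_{k'}/10+3L_{k'}\le j'-j
\]
for all orientations. The corresponding terms of \eqref{eq-walk} vanish. Every other term depends on at most one usable window. So $T(Z^0,\eps)$ is a constant plus a sum of independent variables $\Phi_k$, one for each usable window.

\emph{Step 4: one window.} Fix a usable window, and suppose that $M_*>0$. The other case is symmetric. Changing one orientation from $(-,+)$ to $(+,-)$ raises the walk by $2$ on a part of the window that contains the core. Thus $\mathcal G_k$ is an increasing subset of the cube of orientations.

Consider such a change made inside $\mathcal G_k$. If $M_j\ge0$, then $M_j+M_{j'}\ge-|j-j'|$ for every $j'$. The absolute value can therefore be dropped from every affected term of \eqref{eq-walk}, and no term decreases. On $\cP_k'$ the integrand increases by $4$. By (a) and \eqref{eq-Pk}, the change increases $\Phi_k$ by at least
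\[
\nu(\cP_k)/N\ge c_\vartheta a_k/\sqrt L .
\]
So the points of $\mathcal G_k$ at which $\Phi_k$ lies in a given interval of length $b$ contain no chain with more than $1+b\sqrt L/(c_\vartheta a_k)$ elements. They form a union of at most that many antichains. By Sperner's theorem and (b), each antichain has probability at most $C/\sqrt L$. Hence
\[
\cC(\Phi_k,b)\le\eta+C/\sqrt L+C_\vartheta b/a_k .
\]
For $\Lambda$ large and $c_1=c_1(p,\eta)$ small, we get $\cC(\Phi_k,c_1a_k)\le2\eta$.

\emph{Step 5: conclusion.} Put $b=c_1\eta\sigma$ and assume \eqref{eq-usable}. If some usable window has $a_k\ge\eta\sigma$, then $\cC(\sum_j\Phi_j,b)\le\cC(\Phi_k,b)\le2\eta$. Otherwise apply \eqref{eq-KR} with $b_k=c_1a_k$, which gives $\cC(\sum_j\Phi_j,b)\le C\eta$. Averaging over the conditioning completes the proof.
\end{proof}

\begin{corollary}\label{cor-transfer}
For every $\eta>0$ there are $\Lambda,c>0$, depending only on $p$ and $\eta$, such that, whenever $N\ge4\Lambda$ and $\sigma_N(\Lambda)>0$,
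\[
|\beta_N-\alpha|\le\eta+2\,\Prob\{\cE>c\,\sigma_N(\Lambda)\}^{1/2}.
\]
\end{corollary}

\begin{proof}
The test rejects exactly when the $p$-value $\pi=\Prob_\eps\{T(Z,\eps)\ge T\}$ is at most $\alpha$. Define $\pi^0$ in the same way from the null sample. The two events defining $\pi$ and $\pi^0$ can differ only if $|T(Z^0,\eps)-T^0|\le\cE$. So, for $b>0$,
\[
\E|\pi-\pi^0|\le\Prob(\cE>b)+\E\,\cC_0(2b).
\]
By the randomized probability integral transform given $Z^0$, there is a uniform variable $U$ with $|\pi^0-U|\le\cC_0(0)$. Finally,
\[
|\Prob(\pi\le\alpha)-\alpha|\le\inf_{t>0}\bigl(t+\E|\pi-U|/t\bigr)=2(\E|\pi-U|)^{1/2}.
\]
Apply Proposition~\ref{prop-anti} with $\eta^2/8$ in place of $\eta$.
\end{proof}

\section{Proofs of the theorems}

Winsorizing changes some observation with probability at most $4\lambda$. It therefore changes the power by at most $4\lambda$. So it suffices to prove a limit for the pairs $(F_N^\lambda,G_N^\lambda)$, for each small fixed $\lambda$. For $\Lambda\ge\lambda$, this replacement leaves $\sigma_N(\Lambda)$ unchanged.

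\begin{proof}[Proof of Theorem~\ref{thm-main}]
We winsorize and use the notation of Sections~\ref{S1} and \ref{S2}. Fix $\kappa_*\ge1$. Call $k$ \emph{extreme} if $\lambda/2\le\kappa_k<\kappa_*$. The number of extreme indices is bounded in $N$.

(i) We have $g\le\psi(D)\le(|D|-\Gamma)_++C\tau\rho$ and $(|D|-\Gamma)_+\le2\ell$. So $g\le C_{\kappa_*}\tau\rho$ on the extreme blocks. Use \eqref{eq-dyadic}, and apply \eqref{eq-crude} with $K=K_0t$. For every large $K_0$ we obtain
\[
\sum_{k\ \rm extreme}S_k\le C_{\kappa_*}\{K_0^p\sigma+(S+\sigma)/K_0\}.
\]
Since $\sigma=o(S)$, this sum is $o(S)$. By Proposition~\ref{prop-central}(i), the extreme blocks contribute $O_\Prob(\sigma)$ to $T^0$. Dropping the extreme blocks from $T$ and using both parts of that proposition, we get
\[
\limsup_{N\to\infty}\Prob(T\le\E T^0+S/2)\le C\kappa_*^{-\delta_2}.
\]
On the other hand, Markov's inequality and Proposition~\ref{prop-central}(i) give
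\[
c_\alpha(Z)\le\E T^0+\alpha^{-1}\E_\eps|T(Z,\eps)-\E T^0|=\E T^0+O_\Prob(\sigma).
\]
Let $\kappa_*\to\infty$.

(ii) By Condition~\ref{cond} and Corollary~\ref{cor-transfer}, it suffices to show that $\cE=o_\Prob(\sigma)$. By Proposition~\ref{prop-central}(ii), the other blocks contribute at most $\{C\kappa_*^{-\delta_2}+o(1)\}\sigma$ in expectation. Since $\kappa_*$ is arbitrary, it remains to show that the union $\cB$ of the extreme blocks contributes $o_\Prob(\sigma)$.

For each of the four statistics in $\cE$, the part over $\cB$ equals $N^{-1}\sum_i\nu(\cB\cap\triangle_i)$. Here $\triangle_i$ is the set of pairs lying between the $i$-th smallest members of the two groups. A term is nonzero only if one of these members lies in a tail of $H$-mass at most $2\kappa_*/N$. The expected number of such observations is bounded. So only indices $i$ within $O_\Prob(1)$ of $1$ or $N$ contribute. By symmetry, it is enough to treat a fixed $i$.

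Proposition~\ref{prop-signal}(ii) gives $\|w\|_\infty=o(\sigma)$. The density of $U_{(i)}$ is at most $N$, so for fixed $K$,
\[
\E\bigl[d(U_{(i)})^p\1\{K^{-1}\le NU_{(i)}\le K\}\bigr]\le C_KN\|w\|_\infty=o(N\sigma).
\]
The event in the indicator has probability close to one for large $K$. Thus $X_{(i)}-X_{(i)}^0=o_\Prob\{(N\sigma)^{1/p}\}$, and the same holds for $Y_{(i)}-Y_{(i)}^0$. It also holds for $z_j-z_j^0$ with $j$ fixed. Indeed, $z_j$ is a $1$-Lipschitz function, in the supremum norm, of the first $j$ order statistics of the two samples.

By \eqref{eq-end} for $(H,H)$, null observations of fixed rank are within $O_\Prob\{(N\sigma)^{1/p}\}$ of $x_-$. Under $\eps$, the $i$-th smallest members of the two groups have pooled ranks $O_\Prob(1)$. So in both comparisons the null interval has length $b=O_\Prob\{(N\sigma)^{1/p}\}$, and its endpoints move by at most $e=o_\Prob\{(N\sigma)^{1/p}\}$. The $i$-th term changes by at most
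\[
N^{-1}\{(b+2e)^p-(b-2e)_+^p\}=o_\Prob(\sigma).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-radius}]
Under (A), only boundedly many $w_k$ are nonzero, so $\|w\|_1\le C\|w\|_2$. Under either assumption, Proposition~\ref{prop-signal}(ii) therefore gives $\|w\|_1=O(S+\sigma)$. The first assertion follows from Theorem~\ref{thm-main}(i).

For the second assertion, put $\Xi=N^{-1}\sum_i\{d(U_i)^p+d(V_i)^p\}$, which has mean $2W_p^p(F,G)$. For a set $\mathcal I$ of ranks, a subscript $\mathcal I$ restricts the sum defining a statistic to $i\in\mathcal I$. Sorting is a contraction in $\ell^p$. So Minkowski's inequality gives
\[
|T_{\mathcal I}^{1/p}-(T^0_{\mathcal I})^{1/p}|\le2\Xi^{1/p},\qquad
|T_{\mathcal I}(Z,\eps)^{1/p}-T_{\mathcal I}(Z^0,\eps)^{1/p}|\le2\Xi^{1/p}.
\]
On the event that the terms outside $\mathcal I$ agree for the data and the null sample, it follows that
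\begin{equation}\label{eq-mink}
\cE\le C\Xi+C\Xi^{1/p}\{T^0_{\mathcal I}+T_{\mathcal I}(Z^0,\eps)\}^{1-1/p}.
\end{equation}
The two variables in braces have the same law.

Under (B), winsorize at a small $\lambda$ and let $\mathcal I$ contain all ranks. Then $\E T^0\le C\|a\|_1=O(\sigma)$ and $\Xi=o_\Prob(\sigma)$. So $\cE=o_\Prob(\sigma)$, and we conclude by Condition~\ref{cond} and Corollary~\ref{cor-transfer}.

Under (A), we do not winsorize the data. Take $\mathcal I=[u_0N/8,(1-u_0/8)N]$. With probability tending to one, the lowest and highest $u_0N/2$ order statistics of each sample agree with their null counterparts. The same is then true of the pooled sample. Also with probability tending to one, the relabeled terms outside $\mathcal I$ involve only these pooled ranks. So \eqref{eq-mink} applies.

The null order statistics with ranks in $\mathcal I$ lie in $[Q(u_0/16),Q(1-u_0/16)]$ with probability tending to one. Fix $\Lambda$. On this event and for large $N$, we have $T^0_{\mathcal I}\le\sum_{|k|\le C}T_k^0$, with $C$ depending on $u_0$ and the right side computed after winsorizing at $\Lambda$. By Proposition~\ref{prop-central}(i), $T^0_{\mathcal I}=O_\Prob\{\sigma_N(\Lambda)\}$. Hence $\cE=o_\Prob\{\sigma_N(\Lambda)\}$ for every $\Lambda$, and Corollary~\ref{cor-transfer} applies.
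\end{proof}

\section{Proofs of the remaining results}

We record an upper bound for the noise. If $a_k(\lambda)>0$, then $\kappa_k\ge c$. Let $I_k^+$ be the union of the intervals $[u-s(u),u+s(u)]$, $u\in I_k$, intersected with $[\lambda/N,1-\lambda/N]$. It is covered by blocks with $|j-k|\le C$. Fubini's theorem and H\"older's inequality give
\begin{equation}\label{eq-aup}
a_k(\lambda)\le C\tau_k\bigl(\operatorname{osc}_{I_k^+}Q\bigr)^p,\qquad
a_k(\lambda)\le C\tau_k^p\int_{I_k^+}(Q')^p\d u,
\end{equation}
where the second bound requires $Q$ to be locally absolutely continuous.

\begin{proof}[Proof of Corollary~\ref{cor-cons}]
Condition \eqref{eq-tail} is equivalent to $u(1-u)|Q(u)|^p\to0$ as $u\to0$ and as $u\to1$. If it holds, then \eqref{eq-aup} gives $a_k(\lambda)\le e_k\kappa_k^{-1/2}\1\{\kappa_k\ge c\}$. Here $e_k$ does not depend on $N$ and tends to zero as $|k|\to\infty$. So $\sigma_N(\lambda)\to0$. For $F\ne G$, Fatou's lemma gives $\liminf\|w(\lambda)\|_2>0$. Proposition~\ref{prop-signal}(ii) and Theorem~\ref{thm-main}(i) now prove consistency.

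Conversely, \eqref{eq-end} for the pair $(H^\Lambda,H^\Lambda)$ gives
\[
\{Q(4\Lambda/N)-Q(\Lambda/N)\}^p\le C_\Lambda N\sigma_N(\Lambda).
\]
If $\sigma_N(\Lambda)\to0$, then $Q(2u)-Q(u)=o(u^{-1/p})$ as $u\to0$. Dyadic summation gives $|Q(u)|=o(u^{-1/p})$, and the upper tail is treated in the same way. So if \eqref{eq-tail} fails, then $\limsup\sigma_N(\Lambda)>0$ for every $\Lambda$.

Given $\eta$, take $\Lambda$ and $c$ from Corollary~\ref{cor-transfer}. Choose $x_0$ with $0<H(x_0)<1$. Let $\phi$ be a $1$-Lipschitz tent function with compact support in $(0,1)$ and $\phi(H(x_0))>0$. For $0<\theta\le1/2$, the distributions $F,G=H\pm\theta\phi(H)$ are distinct and have common tails. Their distance $W_p(F,G)$ tends to zero with $\theta$.

For this fixed pair, take $\mathcal I$ as in case (A) above. In \eqref{eq-mink}, $T^0_{\mathcal I}$ tends to zero in probability, because central empirical quantiles converge boundedly almost everywhere. Also $\Xi\to2W_p^p(F,G)$ by the law of large numbers. Thus $\cE\le CW_p^p(F,G)+o_\Prob(1)$. For small $\theta$, it follows that $\Prob\{\cE>c\,\sigma_N(\Lambda)\}\to0$ along a subsequence. Hence $\liminf\beta_N\le\alpha+\eta$.
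\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-local}]
Put $b_k=\int_{I_k}\{u(1-u)\}^{p/2}(Q')^p\d u$ if $p>1$, and $b_k=\int_{I_k}\sqrt{u(1-u)}\d Q(u)$ if $p=1$. In both cases $K_p(H)\asymp\|b\|_2^2$. For $p=1$ this follows from
\[
\Var(H)=\iint(u\wedge v-uv)\d Q(u)\d Q(v)\asymp\sum_{j,k}2^{-|j-k|/2}b_jb_k .
\]
By \eqref{eq-aup}, $N^{p/2}\sigma_N(\lambda)\le C\|b\|_2$. For fixed $k$ we also have
\[
\liminf_{N\to\infty}N^{p/2}(a_{k-1}+a_k+a_{k+1})\ge cb_k,
\]
by Fatou's lemma if $p>1$ and by Fubini's theorem if $p=1$. Thus $N^{p/2}\sigma_N(\lambda)$ is bounded if $K_p(H)<\infty$, and tends to infinity otherwise.

(i) The function $x\mapsto\int_{(-\infty,x]}h\d H$ is right-continuous and not identically zero. So $\int_{u_0}^{1-u_0}d(u)\d u\ge c\theta_N$ for some $u_0,c>0$ and all large $N$, also after winsorizing. Jensen's inequality gives $\|w\|_2\ge c'\theta_N^p$. Apply Proposition~\ref{prop-signal}(ii) and Theorem~\ref{thm-main}(i).

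(ii) The two distributions are the images under $Q$ of the densities $1\pm\theta_N\,h\circ Q$ on $(0,1)$. Replace $h\circ Q$ by a bounded function $h'$ with mean zero and compact support in $(0,1)$. For large $N$, the Hellinger distance between the old and new joint laws of the data is at most $C\sqrt N\theta_N\|h\circ Q-h'\|_2$. This can be made arbitrarily small, so it suffices to treat $h'$.

The new pairs have common tails, and $d(u)\le Q(u+C\theta_N)-Q(u-C\theta_N)$ on a fixed compact subinterval outside which $d$ vanishes. Hence $W_p^p=O(\theta_N^p)=o\{\sigma_N(\lambda)\}$ for every $\lambda$. Apply Theorem~\ref{thm-radius}(A).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-int}]
Put $b=n-2+1/p$. Minkowski's integral inequality gives $\|A^n\varphi\|_p\le\int_0^1|\varphi(v)|(1-v)^b\d v$. So, for any two distributions with finite means,
\[
\Delta_{n,p}(F_1,F_2)\le\int|F_1-F_2|\max(1-F_1,1-F_2)^b\d x .
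\]
By the inequality of \citet{Daniels45}, with probability at least $1-2/K$ we have $1-\widehat F\le K(1-F)$ and $1-\widehat G\le K(1-G)$ everywhere. On this event all the survival functions involved, including the relabeled ones, are at most $2K(1-H)$.

At each $x$, the expectations of $|\widehat F-F|$, $|\widehat G-G|$ and $|M_J|/N$ are at most $C\sqrt{H(1-H)/N}$. Hence $\Delta_{n,p}(\widehat F,F)$, $\Delta_{n,p}(\widehat G,G)$ and the permutation critical value are all $O_\Prob(N^{-1/2})$. The triangle inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-pareto}]
Uniformly in $N$, the density of $H_N$ is of order $x^{-5/2}$ on $[1,\infty)$. So the integral in Proposition~\ref{prop-int} is bounded for the four choices of $(n,p)$. Since $\Delta_{n,p}(F,G_N)=\theta_N\|A^nF^{-1}\|_p$, part (i) follows.

We also have $Q'(u)\asymp(1-u)^{-5/3}$. Apply the computation of Section~\ref{sec-tails}, with $\gamma=2/3$ in the upper tail and $\gamma=-1$ in the lower tail. It gives $\|a(\lambda)\|_1\asymp\sigma_N(\lambda)\asymp N^{2p/3-1}$, so assumption (B) of Theorem~\ref{thm-radius} holds. The two winsorized quantile functions agree for $1-u\le c/N$. Therefore
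\[
W_1(F^\lambda,G_N^\lambda)\asymp\theta_N,\qquad
W_2^2(F^\lambda,G_N^\lambda)\le\theta_N^2\int_{c/N}^1v^{-4/3}\d v\le C\theta_N^2N^{1/3}.
\]
Parts (ii) and (iii) follow from Theorem~\ref{thm-radius}.
\end{proof}

\end{document}
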